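# About the number of phases and iterations in cycle-canceling algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network flow problem; Residual network; Cycle canceling; Circuit diameter; Complexity analysis; Strongly polynomial algorithm

## Abstract

We study the capacitated minimum cost flow problem with arbitrary finite real data on $n$ nodes and $m\le n^2$ arcs. Starting from a feasible flow, a cycle-canceling algorithm repeatedly saturates a simple negative cycle of the residual network. Gauthier, Desrosiers and Lübbecke show that Cancel-and-Tighten does so in $O(mn)$ phases, hence with $O(m^2n)$ cancellations and in $O(m^2n\log n)$ time. We give two deterministic improvements. The first restarts Cancel-and-Tighten from median node potentials. It needs $O(n^2\log^3 n)$ phases and $O(mn^2\log^4 n)$ time.

The second is guided by an optimal solution, which it computes beforehand. It needs $m+O(n\log n)$ cancellations and $O(m\log n\,(m+n\log n))$ time in total. Since $m-n+1$ cancellations may be necessary on any connected network, this count is optimal up to an additive $O(n\log n)$. It also lowers the known bound on cost-monotone circuit walks in flow polytopes from quadratic to nearly linear. The second running time matches Orlin's bound for unrestricted algorithms, but does not improve on it.

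## 1. Introduction

This paper concerns cycle-canceling algorithms for the capacitated minimum cost flow problem (CMCF) on $n$ nodes and $m$ arcs. In every iteration, such an algorithm sends as much flow as possible around a simple negative cycle. The flow therefore stays feasible and its cost strictly decreases. Goldberg and Tarjan [6] prove that the *minimum mean cycle-canceling* algorithm (MMCC) is strongly polynomial. Radzik and Goldberg [9] show that it takes $\Theta(m^2n)$ iterations in the worst case. Gauthier et al. [5, Theorem 6] carry this analysis over to Cancel-and-Tighten and obtain $O(mn)$ phases of $O(m\log n)$ time each. The rule of Sokkalingam et al. [12] needs only $O(m^2\log n)$ iterations, but solves a shortest path problem in each.

We improve the theorem of [5] in two ways. First, we keep its phases and periodically recompute the node potentials from a packing of spanning forests. This replaces $O(mn)$ phases by $O(n^2\log^3n)$, a gain whenever $m$ grows faster than $n\log^3n$.

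Second, we determine up to an additive $O(n\log n)$ how many cancellations are needed in the worst case. Our main result, Theorem 5, is an algorithm that performs $m+O(n\log n)$ of them and runs in $O(m\log n\,(m+n\log n))$ time. It selects its cycles with the help of an optimal solution found by Orlin's algorithm [8]. It is thus not a faster way to solve CMCF. What is new is the length of its sequence of cancellations.

Knowing an optimum does not make that length obvious. Flow decomposition leads to the optimum along $m$ cycles, but only with prescribed step sizes. A cancellation must continue until an arc is saturated, so it may overshoot. Such sequences are known as monotone circuit walks, and the closest earlier work is that of Dadush et al. [4]. Their walks also use a known target and have length $O(n\min\{n,m-n+1\}\log n+m\log n)$ on networks. Natura [7] obtains $O(\rho^2\log \rho)$ steps for any polyhedron in standard form with $\rho$ equations. Borgwardt et al. [3] join any two vertices of a flow polytope by at most $m+n-1$ edges, but their path need not decrease the cost.

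The rest of the paper is arranged as follows. Section 2 describes the two algorithms and illustrates the second on the maximum flow problem. Section 3 bounds their outer loops and then the work inside them. Section 4 concludes.

## 2. Two cycle-canceling algorithms

Let $G=(N,A)$ be a weakly connected directed graph without loops, with $n\ge2$ and $m\le n^2$. CMCF reads

$$
\begin{aligned}
\min\ & \sum_{(i,j)\in A}c_{ij}x_{ij}\\
\text{s.t. }& \sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b_i, &&\forall i\in N,\\
& \ell_{ij}\le x_{ij}\le u_{ij}, &&\forall (i,j)\in A.
\end{aligned}\tag{1}
$$

All data are finite real numbers and, as in [5], a feasible flow $\mathbf x^0$ is given. Running times count arithmetic operations and comparisons.

### 2.1. Residual network and phases

An arc $a=(i,j)$ has two *directions*. The forward one has cost $d_{ij}=c_{ij}$ and residual capacity $u_{ij}-x_{ij}$. The backward one has cost $d_{ji}=-c_{ij}$ and residual capacity $x_{ij}-\ell_{ij}$. The directions of positive residual capacity are called *residual* and form the network $G(\mathbf x)$. All cycles are simple. To *cancel* a directed cycle of $G(\mathbf x)$ is to send its smallest residual capacity around it.

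For node potentials $\boldsymbol\pi$, put $\bar c_{ij}=c_{ij}-\pi_i+\pi_j$ and $\bar d_{ij}=d_{ij}-\pi_i+\pi_j$. The cost of a cycle equals its reduced cost. A pair $(\mathbf x,\boldsymbol\pi)$ is *$\epsilon$-optimal on* a set $D$ of directions if every residual direction in $D$ has $\bar d\ge-\epsilon$. A feasible flow is optimal if and only if some potentials make it $0$-optimal on all directions.

We use flow decomposition in the following form.

**Proposition 1** (see Ahuja et al. [1, Theorems 3.5 and 3.7]). *If $\mathbf x$ and $\mathbf z$ are feasible, then $\mathbf z-\mathbf x$ is a sum of flows of values $\lambda_W>0$ around at most $m$ directed cycles $W$ of $G(\mathbf x)$, each of which moves all of its arcs towards $\mathbf z$. In particular, $\sum_{W\ni a}\lambda_W=|z_a-x_a|$ for every arc $a$, and the reverse of each $W$ is a cycle of $G(\mathbf z)$.*

Given a pair that is $\epsilon$-optimal on $D$, a *phase on $D$* consists of the two steps of Goldberg and Tarjan [6]. A direction is *admissible* if it belongs to $D$, is residual and has $\bar d<0$.

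**Cancel step.** Cancel cycles of admissible directions until none is left.

**Tighten step.** Let $L_i$ be the largest number of directions on an admissible path ending at node $i$. Add $L_i\epsilon/n$ to $\pi_i$, and replace $\epsilon$ by $(1-1/n)\epsilon$.

### 2.2. Restarted Cancel-and-Tighten

Our first algorithm, RCT, works in *blocks*. An arc is *live* until it is fixed, after which its flow never changes. The *live problem* is (1) with the fixed arcs held at their values. A block considers live arcs only and performs four steps. Let
$$t=\lceil m/n\rceil\,\lceil\log_2 2m\rceil .$$

**Restart.** Build spanning forests $T_1,\dots,T_t$ of the undirected live graph. The *load* of an arc is the number of forests built so far that contain it. Each new forest is a minimum spanning forest for the current loads, found by Kruskal's algorithm.

Choose a root in each connected component. Let $\boldsymbol\pi^h$ vanish at the roots and give reduced cost zero to the arcs of $T_h$. For each node $i$, let $\pi'_i$ be the lower median of $\pi_i^1,\dots,\pi_i^t$. Write $\bar c'$ and $\bar d'$ for the resulting reduced costs.

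**Search.** For $\theta>0$, the routine Test$(\theta)$ is defined as follows. Let $D$ consist of the live directions with $\bar d'<\theta$, and call a live direction *marked* if $\bar d'\le-n\theta$. Give auxiliary cost $-1$ to marked directions, $+1$ to their reverses (which are not in $D$), and $0$ to all others. Starting from zero auxiliary potentials and $\epsilon=1$, run phases on $D$ with these costs until $\epsilon<1/n$. The changes to $\mathbf x$ are kept. The test *succeeds* if no marked direction remains residual.

Let $\gamma_1>\dots>\gamma_f$ be the distinct nonzero values of $|\bar c'_a|$ on live arcs. Start with $\mathit{lo}=0$ and $\mathit{hi}=f+1$. While $\mathit{hi}-\mathit{lo}>1$, run Test$(\gamma_j/n)$ for $j=\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$. Set $\mathit{lo}=j$ on success and $\mathit{hi}=j$ on failure. If finally $\mathit{lo}=f$, the algorithm stops. Otherwise, put $\gamma=\gamma_{\mathit{hi}}$.

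**Refine.** Starting from $\boldsymbol\pi'$ and $\epsilon=\gamma$, run phases with the true costs on all live directions until $\epsilon\le\eta:=\gamma/(4n^3)$. Call the final potentials $\boldsymbol\pi''$.

**Fix.** Fix every live arc whose reduced cost under $\boldsymbol\pi''$ exceeds $n\eta$ in absolute value.

### 2.3. Guided cycle canceling

Our second algorithm, GCC, first computes an optimal extreme point $\mathbf x^*$ and optimal potentials $\boldsymbol\pi^*$, with reduced costs $\bar c^*$. The *margin* of arc $a$ is
$$\sigma_a=\min\{x^*_a-\ell_a,\ u_a-x^*_a\}.$$
Its *home* is a bound attaining this minimum, chosen once and for all. The arcs of positive margin form a forest, so there are at most $n-1$ of them.

An arc is *priced* if $\bar c^*_a\ne0$. By complementary slackness, priced arcs have margin zero, and every feasible $\mathbf x$ satisfies
$$\mathbf c^\intercal\mathbf x-\mathbf c^\intercal\mathbf x^*=\sum_a|\bar c^*_a|\,|x_a-x^*_a|.$$
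Hence $\mathbf x$ is optimal if and only if
$$R:=\sum_{a\text{ priced}}|x_a-x^*_a|$$
is zero. While $R>0$, we call arc $a$

- *thin* if $\sigma_a\le R/(2n^2)$;
- *critical* if $R/(2n^2)<\sigma_a\le R$;
- *thick* if $\sigma_a>R$.

If $x_a\neq x_a^*$, let $r_a$ be the residual capacity of $a$ in the direction of $x_a^*$. Observe that
$$r_a\ge|x^*_a-x_a|+\sigma_a.\tag{2}$$

**Pricing step.** Decompose $\mathbf x^*-\mathbf x$ as in Proposition 1. For each cycle $W$ of this decomposition, put
$$p(W)=|\{a\in W: a\text{ priced}\}|,\qquad q(W)=\sum_{a\in W,\ a\text{ critical}}\frac1{r_a}.$$
The cycle is *eligible* if $p(W)\ge1$ and it moves no thin arc away from its home. Select an eligible cycle that minimizes $q(W)/p(W)$.

Starting from $\mathbf x^0$, GCC cancels the selected cycle and repeats until $R=0$.

Weighting arcs by reciprocal residual capacities is an idea of Wallacher [15]. Decomposing the distance to a known optimum, and sorting coordinates by their size relative to that distance, is the approach of Dadush et al. [4]. Here only the critical arcs carry a weight, and a thin arc that reaches its home is left there for as long as it stays thin.

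### 2.4. Illustrative example: maximum flows

The role of thin arcs is easiest to see for the maximum flow problem, where a simpler rule suffices. Write the problem as a circulation in which a return arc has cost $-1$ and all other arcs have cost $0$.

**Proposition 2.** *From any feasible circulation, a maximum flow can be reached by at most $m+n-1$ cancellations of negative cycles.*

**Proof.** In this proof, $R$ denotes the flow value still missing. List the positive margins as $\sigma_1\le\dots\le\sigma_s$, with partial sums $S_0=0,S_1,\dots,S_s$. While $R>0$, let $i$ be the largest index with $S_i<R$. Call thin the arcs of margin zero and the first $i$ arcs of the list.

In a decomposition of $\mathbf x^*-\mathbf x$, the cycles through the return arc have total value $R$. An arc that is moved away from its home lies between its home and $x_a^*$. The cycles that move some thin arc away from its home therefore have total value at most $S_i<R$. So we can cancel a cycle through the return arc that does not do so.

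The thin set only shrinks, and a thin arc never leaves its home. Thus at most $m$ cancellations saturate a thin arc. Any other cancellation has $i<s$ and, by (2), sends at least $\sigma_{i+1}$ units. It leaves $R\le S_{i+1}-\sigma_{i+1}=S_i$. This happens at most once for each $i\in\{0,\dots,s-1\}$, and $s\le n-1$. □

## 3. Complexity analysis

As in [5], we separate the outer loop from the bottleneck. Section 3.1 recalls two facts about phases. Sections 3.2 and 3.3 count the phases of RCT and the iterations of GCC. Section 3.4 derives the running times.

### 3.1. Basic properties

**Proposition 3** (Goldberg and Tarjan [6, Section 4]). *A phase on $D$ makes at most $m$ cancellations, takes $O(m\log n)$ time, and turns an $\epsilon$-optimal pair on $D$ into a $(1-1/n)\epsilon$-optimal pair on $D$.*

**Proof.** We check that the restriction to $D$ is harmless. A cancellation removes an admissible direction and creates only directions of positive reduced cost. There are thus at most $m$ cancellations. The dynamic tree implementation of [6] handles only admissible directions and applies unchanged.

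The Tighten step adds $(L_j-L_i)\epsilon/n$ to $\bar d_{ij}$. An admissible direction has $\bar d_{ij}\ge-\epsilon$ and $L_j-L_i\ge1$. Any other residual direction of $D$ has $\bar d_{ij}\ge0$ and $L_j-L_i\ge-(n-1)$. □

The next statement is the arc fixing principle of Tardos [13], in a form close to that of [6].

**Proposition 4.** *Let $(\mathbf x,\boldsymbol\pi)$ be $\epsilon$-optimal on the live directions. If a live arc $a$ has $|\bar c_a|>n\epsilon$, then every optimal solution $\mathbf z$ of the live problem has $z_a=x_a$.*

**Proof.** Otherwise, a cycle in the decomposition of $\mathbf z-\mathbf x$ contains $a$. The negative direction of $a$ is not residual, so this cycle costs more than $n\epsilon-(n-1)\epsilon\ge0$. Its reverse is a negative cycle of live arcs in $G(\mathbf z)$, which contradicts the optimality of $\mathbf z$. □

### 3.2. Arbitrary costs: $O(n^2\log^3n)$ phases

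We first show that Search determines the accuracy of $\boldsymbol\pi'$ within a factor of $n$.

**Proposition 5.** *Every cycle canceled during Search has negative true cost. If Search stops the algorithm, then $\mathbf x$ is optimal for the live problem. Otherwise, on the live directions:*

(a) *$(\mathbf x,\boldsymbol\pi')$ is $\gamma$-optimal;*

(b) *no feasible flow of the live problem is $\epsilon$-optimal with $\boldsymbol\pi'$ for any $\epsilon<\gamma/n$.*

**Proof.** A cycle canceled by Test$(\theta)$ has negative auxiliary cost, so it contains a marked direction. Its true cost is at most $-n\theta+(n-1)\theta<0$.

Test$(\theta)$ creates only residual directions with $\bar d'>-\theta$. After a success at index $\mathit{lo}$, all later tests have $\theta<\gamma_{\mathit{lo}}$. Hence no live direction with $\bar d'\le-\gamma_{\mathit{lo}}$ becomes residual again during Search. If $\mathit{lo}=f$, no live residual direction has negative reduced cost, and $\mathbf x$ is optimal. Otherwise $\mathit{hi}=\mathit{lo}+1$ gives (a), which is also immediate when $\mathit{lo}=0$.

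For (b), recall that Test$(\theta)$ failed for $\theta=\gamma/n$. Let $\hat{\mathbf x}$ be the flow at the end of that test. Some marked direction $e$ is residual for $\hat{\mathbf x}$. By Proposition 3, every cycle of $G(\hat{\mathbf x})$ within $D$ has auxiliary cost greater than $-1$, so no such cycle contains $e$.

Suppose that $(\mathbf z,\boldsymbol\pi')$ is $\epsilon$-optimal with $\epsilon<\theta$. Then $e$ is saturated in $\mathbf z$, so some cycle in the decomposition of $\mathbf z-\hat{\mathbf x}$ contains $e$. The reverse of this cycle lies in $G(\mathbf z)$. All directions of the cycle therefore have $\bar d'\le\epsilon<\theta$ and belong to $D$, a contradiction. □

**Proposition 6.** *In every block but the last, at least half of the forests $T_1,\dots,T_t$ contain an arc that the block fixes.*

**Proof.** Shift $\boldsymbol\pi''$ on each component so that it vanishes at the root. If $T_h$ contains no arc fixed by the block, summing reduced costs along its paths gives
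$$|\pi^h_i-\pi''_i|\le(n-1)n\eta,\qquad\forall i\in N.$$
Suppose this holds for more than half of the forests. Then it also holds for the medians $\pi'_i$. The flow at the end of Refine is $\eta$-optimal with $\boldsymbol\pi''$. It is therefore $\epsilon$-optimal with $\boldsymbol\pi'$ for
$$\epsilon=\eta+2(n-1)n\eta\le2n^2\eta=\frac{\gamma}{2n}.$$
This contradicts Proposition 5(b). □

The *strength* $s_a\ge1$ of a live arc is the largest $s$ such that $a$ lies in an $s$-edge-connected subgraph of the undirected live graph. This notion, and the counting argument in Theorem 1, come from Benczúr and Karger [2]. The next bound is a known property of greedy tree packings, see Thorup [14]. We prove the version we need.

**Proposition 7.** *A live arc $a$ belongs to at most $t\,(n/m+3/s_a)$ of the forests of a block.*

**Proof.** Let $H$ be an $s$-edge-connected subgraph containing $a$, where $s=s_a$. Consider the construction of one forest and an integer $\tau\ge0$. Suppose the arcs of $H$ of load below $\tau$ split its nodes into $g$ components.

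Kruskal's algorithm connects each of these components before it examines any arc of load at least $\tau$. It thus selects at most $g-1$ arcs of $H$ of load at least $\tau$. If $g\ge2$, then $H$ has at least $sg/2$ such arcs. So, for every $\tau$, at most a fraction $2/s$ of the arcs of $H$ of load at least $\tau$ is selected.

Let $\Phi=\sum_{e\in H}2^{\mathrm{load}(e)}$. Since $2^j=1+\sum_{\tau=1}^j2^{\tau-1}$, the selected arcs contribute at most $2\Phi/s$ to $\Phi$. Each forest therefore multiplies $\Phi$ by at most $1+2/s$. At the end,
$$\mathrm{load}(a)\le\log_2m+t\log_2(1+2/s)\le \frac{tn}{m}+\frac{3t}{s}.\qquad\square$$

**Theorem 1.** *For arbitrary real data, RCT reaches an optimal flow in $O(n\log n)$ blocks and $O(n^2\log^3n)$ phases. It changes the flow only by canceling negative cycles.*

**Proof.** By Proposition 4, an optimal solution of the live problem is always optimal for (1). Correctness then follows from Propositions 3 and 5.

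For each arc that gets fixed, let $s_a$ be its strength at the start of the block that fixes it. By Propositions 6 and 7, every block but the last satisfies
$$\sum_{a\text{ fixed in the block}}\Big(\frac nm+\frac3{s_a}\Big)\ge\frac12.\tag{3}$$

We claim that, for every integer $k\ge 1$, at most $k(n-1)$ fixed arcs have $s_a\le k$. Suppose there are more. In the graph they form, repeatedly split a component by deleting a cut of at most $k$ arcs. At most $n-1$ deletions occur, so a $(k+1)$-edge-connected subgraph remains. It is entirely live at the start of the first block that fixes one of its arcs. That arc has $s_a\ge k+1$, a contradiction.

The $i$th smallest value of $s_a$ is therefore at least $i/(n-1)$, and $\sum_a1/s_a\le(n-1)(1+\ln m)$. Summing (3) bounds the number of blocks by $1+2n+6n(1+\ln m)$.

A block runs $O(\log n)$ tests and at most one Refine step. Each of these reduces its $\epsilon$ by a factor polynomial in $n$, which takes $O(n\log n)$ phases. □

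### 3.3. Arbitrary costs: $m+O(n\log n)$ iterations

We now turn to GCC. The point of the next two propositions is that the progress of an iteration depends on the number $k$ of currently critical arcs, rather than on $n$ or $m$.

**Proposition 8.** *If $R>0$, an eligible cycle exists. The selected cycle $W$ has negative cost and satisfies $q(W)/p(W)\le2k/R$.*

**Proof.** By Proposition 1, $\sum_W\lambda_W\,p(W)=R$.

Suppose the decomposition moves a thin arc $a$ away from its home. Then $x_a$ lies between its home and $x^*_a$, so
$$0<|x^*_a-x_a|\le\sigma_a\le R/(2n^2).$$
There are at most $n-1$ such arcs. The cycles through them have total value at most $(n-1)R/(2n^2)$, and each has $p(W)\le n$. Hence
$$\sum_{W\text{ eligible}}\lambda_W\,p(W)\ge R/2.$$
On the other hand, (2) gives
$$\sum_W\lambda_W\,q(W)=\sum_{a\text{ critical},\ x_a\ne x_a^*}\frac{|x^*_a-x_a|}{r_a}\le k.$$
So eligible cycles exist, and the smallest of their ratios is at most $2k/R$.

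An eligible cycle moves each of its priced arcs towards $x_a^*$. Its cost is thus $-\sum_{a\in W}|\bar c^*_a|<0$. □

**Proposition 9.** *Every iteration of GCC strictly decreases $R$. Moreover, at least one of the following holds:*

(a) *it brings a thin arc to its home;*

(b) *$k\ge1$, and it multiplies $R$ by at most $1-1/(2k)$.*

**Proof.** Let $\delta>0$ be the amount sent around $W$. A priced arc $a\in W$ has $x_a^*$ at a bound, so $r_a=|x^*_a-x_a|\le R$. Consequently $\delta\le R$, no priced arc overshoots, and $R$ decreases by exactly $\delta\,p(W)$.

Some arc $a\in W$ is saturated, that is, $r_a=\delta$. It is not thick, because (2) would then give $r_a>R$. If it is thin, eligibility implies that it has reached its home. If it is critical, Proposition 8 gives
$$\frac1\delta\le q(W)\le\frac{2k\,p(W)}R,$$
so $\delta\,p(W)\ge R/(2k)$. □

An arc is critical only while $R$ crosses a range of ratio $2n^2$. We charge iterations to these ranges, in the spirit of Orlin's count of augmentations [8].

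**Theorem 2.** *For arbitrary real data and from any feasible flow, GCC reaches an optimal flow after at most*
$$m+(n-1)\big(1+2\ln(2n^2)\big)$$
*cancellations of negative cycles.*

**Proof.** Since $R$ decreases, an arc that is thin was thin in all earlier iterations. No iteration moves a thin arc away from its home. Case (a) of Proposition 9 therefore occurs at most once per arc, and at most $m$ times in all.

Every other iteration satisfies (b). Charge $1/k$ of it to each of its $k$ critical arcs. Only the at most $n-1$ arcs of positive margin are ever charged.

Fix such an arc $a$, and let $1/k_1,\dots,1/k_h$ be its charges in chronological order. We have $R<2n^2\sigma_a$ at the start of the first of these iterations and $R\ge\sigma_a$ at the start of the last. Hence
$$\frac1{2n^2}<\prod_{i<h}\Big(1-\frac1{2k_i}\Big)\le\exp\Big(-\frac12\sum_{i<h}\frac1{k_i}\Big).$$
The first $h-1$ charges total less than $2\ln(2n^2)$, and the last is at most $1$. □

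The leading term cannot be improved, whatever information guides the choice of cycles.

**Theorem 3.** *On every weakly connected graph there are data and a feasible flow from which any cycle-canceling algorithm needs at least $m-n+1$ iterations.*

**Proof.** Take a spanning tree $T$. Give the $m-n+1$ arcs outside $T$ cost $-1$, lower bound $0$ and initial flow $0$. Choose their upper bounds to be positive and linearly independent over $\mathbb Q$, with sum $U$. Give the tree arcs cost $0$, bounds $[0,2U]$ and initial flow $U$. Define $\mathbf b$ so that this flow is feasible.

All arcs outside $T$ can be saturated simultaneously along their fundamental cycles. Every optimal flow therefore saturates them. After $h$ iterations, the flow on these arcs lies in the span of $h$ integer vectors. If $h<m-n+1$, some nonzero integer vector is orthogonal to that span. The span then cannot contain the vector of upper bounds. □

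### 3.4. Bottleneck management

**Theorem 4.** *RCT is a deterministic strongly polynomial algorithm that runs in $O(mn^2\log^4n)$ time for arbitrary real data.*

**Proof.** By Theorem 1 and Proposition 3, the phases take $O(mn^2\log^4n)$ time. Since $t=O(n\log n)$, the forests, medians and sorting of one block take $O(tm\log n)=O(mn\log^2n)$ time. This is dominated by the phases.

It remains to bound the size of the numbers for rational data. Flow values stay within their bounds and are integer combinations of the bounds and the entries of $\mathbf x^0$. Each block recomputes $\boldsymbol\pi'$ and $\gamma$ as signed sums of $O(n)$ costs. Within a test or a Refine step, the Tighten steps multiply denominators by $n^{O(n\log n)}$ in total. All numbers thus have polynomial size. □

**Theorem 5.** *For arbitrary real data, GCC is a deterministic strongly polynomial algorithm that performs $m+O(n\log n)$ cancellations. It runs in $O(m\log n\,(m+n\log n))$ time, including the computation of $\mathbf x^*$ and $\boldsymbol\pi^*$.*

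**Proof.** Orlin's algorithm [8] is strongly polynomial and returns an optimal flow and optimal potentials within the stated time. To obtain an extreme point, insert the arcs lying strictly between their bounds into a forest, one at a time. When a cycle appears, it has cost zero. Send flow around it until an arc reaches a bound, and discard the arcs at their bounds. This takes $O(mn)$ time and affects only $\mathbf x^*$.

For the pricing step, we use the procedure of Sleator and Tarjan [11] that makes a flow acyclic. It subtracts at most $m$ cycle flows in $O(m\log n)$ total time. Applied to the circulation $\mathbf x^*-\mathbf x$, it gives the decomposition of Proposition 1.

Each cycle appears in that procedure as a path in a dynamic tree together with one further arc. The values $p(W)$ and $q(W)$, and the number of thin arcs moved away from home, are sums of fixed arc weights. Each is therefore available in $O(\log n)$ amortized time. Once the best cycle is identified, we rerun the procedure up to that cycle and list its arcs.

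An iteration thus takes $O(m\log n)$ time, and Theorem 2 gives the total. The flows $\mathbf x$ and $\mathbf x^*$ are bounded integer combinations of the input numbers, and $q(W)$ is a sum of at most $n$ reciprocals. For rational data, all numbers have polynomial size. □

### 3.5. Summary and observations

Table 1 compares the bounds for arbitrary real data.

**Table 1.** Cycle-canceling algorithms.

| Algorithm | Iterations | Running time | Guided by an optimum |
|---|---|---|---|
| MMCC [6,9] | $O(m^2n)$ | $O(m^3n^2)$ | No |
| Cancel-and-Tighten [5] | $O(m^2n)$ | $O(m^2n\log n)$ | No |
| Sokkalingam et al. [12] | $O(m^2\log n)$ | $O(m^2\log n\,(m+n\log n))$ | No |
| RCT (Theorem 4) | $O(mn^2\log^3n)$ | $O(mn^2\log^4n)$ | No |
| GCC (Theorem 5) | $m+O(n\log n)$ | $O(m\log n\,(m+n\log n))$ | Yes |

**Degeneracy.** No nondegeneracy assumption is used, and neither algorithm ever cancels a cycle of cost zero. If the optimum is not unique, GCC may stop at an optimal flow other than $\mathbf x^*$.

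**Linear programs.** Theorem 2 extends beyond networks. An *elementary vector* of a matrix $M$ is a nonzero vector of minimal support in its kernel. The *circuit imbalance* $\kappa$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector. A *circuit step* moves along an elementary vector as far as feasibility allows.

**Proposition 10.** *Let $M$ have $m$ columns, rank $\rho$ and circuit imbalance $\kappa$. From any feasible point of $\min\{\mathbf c^\intercal\mathbf x: M\mathbf x=\mathbf b,\ \boldsymbol\ell\le\mathbf x\le\mathbf u\}$, with finite bounds, an optimum can be reached by at most*
$$m+\rho\big(1+2\ln(2\kappa^2(\rho+1)^2)\big)$$
*strictly improving circuit steps.*

**Proof.** Put $n=\rho+1$. An optimal extreme point has at most $n-1$ positive margins, and an elementary vector has at most $n$ nonzero entries. The vector $\mathbf x^*-\mathbf x$ is a positive combination of elementary vectors $\mathbf g$ whose nonzero entries agree with it in sign [10]. Normalize these by $\|\mathbf g\|_\infty=1$, so that nonzero entries have absolute value at least $1/\kappa$.

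Call $a$ thin if $\sigma_a\le R/(2\kappa n^2)$, thick if $\sigma_a>\kappa R$, and critical otherwise. Put
$$p(\mathbf g)=\sum_{a\text{ priced}}|g_a|,\qquad q(\mathbf g)=\sum_{a\text{ critical},\ g_a\neq0}\frac{|g_a|}{r_a}.$$
Call $\mathbf g$ eligible if $p(\mathbf g)>0$ and it moves no thin coordinate away from its home.

The vectors that move a given thin coordinate away from its home have total coefficient at most $\kappa\sigma_a\le R/(2n^2)$. Since $p(\mathbf g)\le n$, Proposition 8 holds as before.

A priced coordinate limits the step length to $\delta\le\kappa R$, so no thick coordinate is saturated. Saturating a critical coordinate gives $q(\mathbf g)\ge1/\delta$. Hence Proposition 9 holds as well. Finally, a coordinate is critical only while $\sigma_a/\kappa\le R<2\kappa n^2\sigma_a$, and the charging argument of Theorem 2 gives the bound. □

For comparison, the bound of Dadush et al. [4] is $O(\rho\min\{\rho,m-\rho\}\log(\rho+\kappa)+m\log m)$.

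## 4. Conclusion

The bounds of $O(mn)$ phases and $O(m^2n)$ cancellations are not inherent to cycle canceling. Restarting from median potentials brings Cancel-and-Tighten down to $O(n^2\log^3n)$ phases. With an optimum as a guide, $m+O(n\log n)$ cancellations suffice, and they can be found within Orlin's running time. This count is optimal up to a factor $1+o(1)$ whenever $m$ grows faster than $n\log n$.

We leave two questions open. The first is whether the term $n\log n$ can be replaced by $O(n)$, as Proposition 2 does for maximum flows. The second is whether a nearly linear count can be reached by a pricing rule that does not consult an optimal solution.
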